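# Optimal deterministic alternating methods with weak discrete gradients for strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak discrete gradients (wDGs) yield methods for minimizing $f_1+f_2$ that use, per iteration, one gradient of the smooth term $f_1$ and one implicit wDG step for $f_2$. For strongly convex problems with known parameters, we construct a scheme of the same cost. Whenever the condition numbers of both steps are positive, its linear rate is strictly better than those of the scheme of Ushiyama, Sato and Matsuo and of its $\sqrt2$-accelerated successor. We also prove matching lower bounds for deterministic methods that alternate the two operations $N$ times. These hold in dimension at least $5N+3$, in the worst case over all wDGs with the given parameters. For the distance to the minimizer, we obtain the exact minimax error for every $N$. For function values, the bounds match up to an absolute constant and four iterations.

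**Keywords** Convex optimization · Discrete gradient · Proximal gradient method · Oracle complexity

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f=f_1+f_2. \tag{1}$$

Here $f_1$ is $L_1$-smooth and $\mu_1$-strongly convex with $\mu_1\ge0$. The function $f_2$ is convex and differentiable, and has a weak discrete gradient (wDG) with parameters $(\alpha,\beta,\gamma)$. We put

$$\mu=\mu_1+2(\beta+\gamma),\qquad \kappa_1=\frac{L_1-\mu_1}{\mu},\qquad \kappa_2=\frac{2(\alpha-\beta)}{\mu}. \tag{2}$$

The wDG was introduced by Ushiyama, Sato and Matsuo [2] to carry Lyapunov arguments from differential equations over to discrete schemes. In [1], they treated (1) by adding the explicit gradient of $f_1$ to the wDG of $f_2$. Their scheme satisfies $f(x^{(k)})-f^*=O(r^k)$ with $1-r\sim(\kappa_1+\kappa_2)^{-1/2}$ for large condition numbers. Ushiyama [3] increased this exponent by a factor of $\sqrt2$. To our knowledge, that is the best rate available for a general wDG.

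Both analyses merge the two terms into a single wDG, so they depend only on $\kappa_1+\kappa_2$. We keep the terms apart and address three issues.

1. **A faster scheme of the same cost:** We obtain a rate $r_\star$ strictly smaller than both known rates. It satisfies $1-r_\star\sim\Lambda^{-1/2}$ as $\kappa_1+\kappa_2\to\infty$, where
$$\Lambda=\begin{cases}\kappa_2/2,&\kappa_1/\kappa_2\le 3/2,\\ \kappa_1+2\kappa_2-\sqrt{6\kappa_1\kappa_2},&3/2\le\kappa_1/\kappa_2\le 8/3,\\ \kappa_1/4,&\kappa_1/\kappa_2\ge 8/3.\end{cases} \tag{3}$$
2. **The limit of the framework:** In high dimension, no deterministic method that alternates gradients and implicit steps can guarantee a better rate for all wDGs with the given parameters.
3. **Exact optimality after finitely many steps:** In the same model, we express the minimax distance error after $N$ steps through an explicit convex program in $2N$ variables.

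Section 3 gives the upper bounds and Sect. 4 the lower bounds. The proofs are in the appendices.

We first describe the closest earlier work. For $f_2=0$, the triple momentum method [4] and the information-theoretic exact method [5] attain the optimal rate, by the lower bound of Drori and Taylor [6]. Upadhyaya et al. [7] extended their distance estimates to exact proximal steps, which is the case $\kappa_2=0$. A wDG is closely related to the relative error criteria for inexact proximal steps in [8–10].

Several of our ingredients come from these works. The implicit stage is modeled on [2, 3], and the smooth part of the Lyapunov function on [4, 5]. A term measuring the error of a dual variable also appears in [7]. The smooth part of our hard problem follows [6, 11], and the resisting oracle is due to [12]. What we add is the coupling of the stages through two weight sequences, a continuous wDG whose implicit equation reveals one coordinate at a time, and the proof that the resulting bounds agree.

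Unless stated otherwise, the parameters are known and $\mu,\kappa_1,\kappa_2>0$. We write $x^*$ for the minimizer and $f^*=f(x^*)$.

## 2 Preliminary: weak discrete gradient

**Definition 1** ([2]) Let $\alpha\ge0$ and $\beta+\gamma\ge0$. A map $\bar\nabla f_2:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is a *wDG of $f_2$* if, for all $x,y,z$, we have $\bar\nabla f_2(x,x)=\nabla f_2(x)$ and

$$f_2(y)-f_2(x)\le\langle\bar\nabla f_2(y,z),y-x\rangle+\alpha\|y-z\|^2-\beta\|z-x\|^2-\gamma\|y-x\|^2.$$

For example, let $f_2$ be $L_2$-smooth and $\mu_2$-strongly convex. By [1, Proposition 1], the midpoint rule has $\kappa_2=(L_2-\mu_2)/(4\mu)$, and the average vector field has $\kappa_2=(L_2-\mu_2)/(3\mu)$.

The known rates, which we use only for comparison, are as follows.

**Proposition 1** ([1, Proposition 3 and Sect. 4.1], [3, Sects. 1.1 and 3]) *Applied to the wDG $\nabla f_1(z)+\bar\nabla f_2(y,z)$, the schemes of [1] and [3] satisfy $f(x^{(k)})-f^*=O(r_{\rm wDG}^k)$ and $O(r_{\rm SR2}^k)$, respectively. The rates are the numbers in $(0,1)$ given by*

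$$r_{\rm wDG}=1-(1+\kappa_1+\kappa_2)^{-1/2},\qquad(\kappa_1+\kappa_2)(1-r_{\rm SR2})^2=2r_{\rm SR2}.$$

We remove the quadratic parts by setting

$$\phi=\frac{f_1-\frac{\mu_1}2\|\cdot\|^2}{\mu},\qquad \psi=\frac{f_2-(\beta+\gamma)\|\cdot\|^2}{\mu},\qquad u(y,z)=\frac{\bar\nabla f_2(y,z)-2\beta z-2\gamma y}{\mu},$$

and $g=\nabla\phi$. Then $f/\mu=\frac12\|\cdot\|^2+\phi+\psi$. Expanding the squares shows that Definition 1 is equivalent to $u(x,x)=\nabla\psi(x)$ together with

$$\psi(y)-\psi(x)\le\langle u(y,z),y-x\rangle+\frac{\kappa_2}2\|y-z\|^2. \tag{4}$$

In particular, $\psi$ is convex. The function $\phi$ is convex and $\kappa_1$-smooth, so [13, Theorem 2.1.5] gives

$$\phi(y)-\phi(x)\le\langle g(y),y-x\rangle-\frac1{2\kappa_1}\|g(y)-g(x)\|^2. \tag{5}$$

## 3 A wDG scheme with two weight sequences

### 3.1 Target method

Fix $c\in\{0,1\}$ and define

$$Q(A,B)=\frac{\kappa_1(A-B)^2}{4A},\qquad D(A,B)=c+B-Q(A,B),$$

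$$F_{\rm ex}(A,B,A^+)=Q(A,B)+\frac{\kappa_1(2A^+-A-B)^2}{4(4A^+-A)},$$

$$F_{\rm im}(A^+,B,B^+)=Q(A^+,B)+\frac{\kappa_2(B^+-B)^2}{2B^+}.$$

Where the denominators are positive, $Q$, $F_{\rm ex}$ and $F_{\rm im}$ are convex and positively homogeneous.

Weights $0\le A_0<A_1\le\dots\le A_N$ and $0\le B_0<B_1<\dots<B_N$ are called *admissible* if $D(A_N,B_N)>0$ and

$$\begin{aligned}F_{\rm ex}(A_{k-1},B_{k-1},A_k)&\le c+B_{k-1}&&(2\le k\le N),\\ F_{\rm im}(A_k,B_{k-1},B_k)&\le c+B_{k-1}&&(1\le k\le N).\end{aligned} \tag{6}$$

For such weights, $D_k:=D(A_k,B_{k-1})$ is positive. Put

$$\theta_k=1-\frac{A_{k-1}}{A_k},\quad \eta_k=1-\frac{B_{k-1}}{B_k},\quad \chi_k=\frac{\kappa_1(A_k-B_{k-1})}{2A_k},\quad \xi_k=\frac{(1+\theta_k)B_{k-1}-A_{k-1}}{4D_k}.$$

The scheme maintains an estimate $v$ of $x^*$ and an estimate $w$ of $g(x^*)$. It starts from $x^{(0)}=p^{(0)}=v^{(0)}=x_0$ and $w^{(0)}=g(x_0)$. Step $k$ consists of the explicit stage

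$$\begin{cases}p^{(k)}=(1-\theta_k)\Big(p^{(k-1)}-\dfrac{g(p^{(k-1)})-w^{(k-1)}}{\kappa_1}\Big)+\theta_kv^{(k-1)},\\ \delta^{(k)}=g(p^{(k)})-w^{(k-1)},\\ \tilde v^{(k)}=v^{(k-1)}-\xi_k\delta^{(k)},\\ \tilde w^{(k)}=w^{(k-1)}+\big(\tfrac{1+\theta_k}2-\chi_k\xi_k\big)\delta^{(k)},\end{cases} \tag{7}$$

followed by the implicit stage

$$\begin{cases}z^{(k)}=(1-\eta_k)x^{(k-1)}+\eta_k\tilde v^{(k)},\\ x^{(k)}=(1-\eta_k)x^{(k-1)}+\eta_kv^{(k)},\\ w^{(k)}=\tilde w^{(k)}+\chi_k(v^{(k)}-\tilde v^{(k)}),\\ 2D_k(v^{(k)}-\tilde v^{(k)})=-(B_k-B_{k-1})\big(u(x^{(k)},z^{(k)})+w^{(k)}+v^{(k)}\big).\end{cases} \tag{8}$$

The latter reduces to the single equation

$$x^{(k)}=z^{(k)}-h_k\big(u(x^{(k)},z^{(k)})+\tilde w^{(k)}+\tilde v^{(k)}\big),\qquad 0<h_k<2/\kappa_2. \tag{9}$$

It is solvable whenever the wDG is continuous (Appendix A.1), and our estimates hold for any choice of solutions. Since $p^{(1)}=x_0$, the first $N$ steps cost $N$ gradients and $N$ implicit equations.

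### 3.2 Convergence estimates

**Theorem 1** (Distance) *Let $c=1$ and $A_0=B_0=0$. For any admissible weights, the scheme (7), (8) satisfies*

$$\|v^{(N)}-x^*\|^2\le\frac{\|x_0-x^*\|^2}{D(A_N,B_N)}.$$

Let $\tau_N$ be the supremum of the concave function $D(A_N,B_N)$ over the weights in Theorem 1. It is finite, because the second line of (6) bounds $A_k$ and $B_k$ in terms of $B_{k-1}$.

Geometric weights give constant coefficients. Let $r_\star$ be the least $r\in(0,1)$ for which some $\nu\in[\sqrt r,1]$ satisfies

$$\kappa_1\Big(\nu+\frac r\nu-3r+r^2\Big)\le r(4-r),\qquad \kappa_1\frac{(1-\nu)^2}{\nu}+2\kappa_2\frac{(1-r)^2}{r}\le4, \tag{10}$$

and let $\nu_\star$ be a corresponding $\nu$.

**Theorem 2** (Function value) *Let $c=0$, $A_k=r_\star^{1-k}$ and $B_k=\nu_\star r_\star^{-k}$. These weights are admissible for every $N$, and the scheme (7), (8) satisfies*

$$f(x^{(k)})-f^*\le550\,r_\star^{k-3}\,(f(x_0)-f^*)\qquad(k\ge1).$$

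To describe $r_\star$, put $\rho_1=1-(1+\kappa_1)^{-1/2}$ and $r_1=\rho_1^2$, which is the triple momentum rate. Let $r_2\in(0,1)$ solve $\kappa_2(1-r_2)^2=2r_2$.

**Proposition 2** *The number $r_\star$ is well defined, and the following hold.*

1. $\max\{r_1,r_2\}\le r_\star<r_{\rm SR2}<r_{\rm wDG}$.
2. *$r_\star=r_2$ if and only if $\kappa_1\le(2-r_2/2)\kappa_2$.*
3. *$r_\star=r_1$ if and only if $\kappa_2\le\dfrac{\rho_1(2+\rho_1)}{2(2-\rho_1)(1+\rho_1)^2}\,\kappa_1$.*
4. *$(1-r_\star)\sqrt\Lambda\to1$ as $\kappa_1+\kappa_2\to\infty$, with $\Lambda$ as in (3).*

## 4 Optimality among alternating methods

### 4.1 Our interests

We compare the scheme with all deterministic methods that use the same operations in the same order.

**Definition 2** An *alternating $N$-step method* is given $x_0$ and the parameters. It performs the following two calls $N$ times and then outputs a point $\hat x$.

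- It chooses $p$ and receives $f_1(p)$ and $\nabla f_1(p)$.
- It chooses $z$, $\bar y$ and $h\ge0$. It receives a solution $y$ of
$$y=\bar y-h\big(\bar\nabla f_2(y,z)-2\gamma y\big), \tag{11}$$
together with $f_2(y)$ and $\bar\nabla f_2(y,z)$.

All choices are deterministic functions of the information received. If (11) has several solutions, the method may inspect the solution set and select one.

No span condition is imposed. The class contains the schemes in Proposition 1 and the scheme (7), (8). After rescaling, (11) also covers $y=\bar y-h\bar\nabla f_2(y,z)$ whenever $h\ge0$ and $1+2\gamma h>0$.

### 4.2 Lower bounds

**Theorem 3** *Fix parameters with $\mu,\kappa_1,\kappa_2>0$, an integer $N\ge1$, a dimension $d\ge5N+3$, and an alternating $N$-step method. Each of the following holds on some problem (1) with these parameters, whose wDG is continuous and for which (11) is always solvable.*

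*(a) For any prescribed $\tau>\tau_N$,*

$$\|\hat x-x^*\|^2\ge\|x_0-x^*\|^2/\tau>0.$$

*(b) The function value satisfies*

$$f(\hat x)-f^*\ge\tfrac16\,r_\star^{N+1}(f(x_0)-f^*)>0.$$

## 5 Summary and discussions

### 5.1 Issue 1: a faster scheme of the same cost

The table lists the limit of $(1-r)\sqrt{\kappa_1+\kappa_2}$ for large condition numbers. Larger values mean faster convergence.

| $\kappa_1/\kappa_2$ | $\to0$ | $1$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| Scheme of [1] | 1 | 1 | 1 | 1 | 1 |
| Scheme of [3] | 1.41 | 1.41 | 1.41 | 1.41 | 1.41 |
| Theorem 2 | 1.41 | 2 | 2.37 | 2.24 | 2 |

Proposition 2 identifies three regimes. Under the condition in Item 2, which includes $\kappa_1\le\frac32\kappa_2$, the rate does not depend on $\kappa_1$. Under that in Item 3, any wDG gives the same rate as an exact proximal step. In between, $r_\star$ is strictly larger than both $r_1$ and $r_2$.

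### 5.2 Issue 2: the limit of the framework

By Theorems 2 and 3(b), $r_\star$ is the optimal dimension-free rate for the methods of Definition 2. In particular, the loss in the middle regime cannot be avoided by such methods.

These two statements extend to $\kappa_1=0<\kappa_2$ with $r_\star=r_2$. This includes the case $f_1=0$ of [1, Proposition 3]. To see it, enlarge $L_1$ until $\kappa_1=\kappa_2$. Then $r_\star=r_2$, $\nu_\star=1$, and the first inequality in (10) is strict. In Appendix B.3 this forces $s=a=b=b'=0$, so the hard problem has $\phi=0$ and belongs to the original class. Thus the rate of [3] is optimal in this model for a single general wDG.

### 5.3 Issue 3: exact optimality after finitely many steps

Consider problems with continuous wDGs in dimension $d\ge5N+3$. By Theorems 1 and 3(a), the infimum over alternating $N$-step methods of the worst-case ratio $\|\hat x-x^*\|^2/\|x_0-x^*\|^2$ is exactly $1/\tau_N$.

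## 6 Concluding remarks

Giving the two stages separate weights improves the known wDG rates and reaches the limit for deterministic alternating methods. The lower bounds concern the worst wDG with given parameters, so a particular wDG may allow faster convergence. We have not treated $\mu=0$, randomized methods or other orders of the calls. The constant in Theorem 2 has not been optimized.

## Appendix A Convergence analysis

### A.1 Lyapunov function and proof of Theorem 1

Within step $k$, write $(A,B,A^+,B^+)=(A_{k-1},B_{k-1},A_k,B_k)$. We write $x,x^+$ for $x^{(k-1)},x^{(k)}$, and abbreviate the other quantities similarly.

*Solvability.* Eliminating $v^+$ and $w^+$ from (8) gives (9) with $h_k=(B^+-B)^2/(B^+J)$, where

$$J=2D_k+(B^+-B)(1+\chi)=D_k+D(A^+,B^+)+\frac{\kappa_1(B^+-B)^2}{4A^+}.$$

Admissibility gives $D(A^+,B^+)\ge0$. Hence $J>D_k\ge\kappa_2(B^+-B)^2/(2B^+)$, and $0<h_k<2/\kappa_2$. By (4) with $x=z$ and the convexity of $\psi$,

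$$\langle y-z+h_k(u(y,z)+\tilde w+\tilde v),\,y-z\rangle\ge(1-h_k\kappa_2/2)\|y-z\|^2-O(\|y-z\|).$$

This is positive on a large sphere about $z$. If $u$ is continuous, Brouwer's theorem therefore gives a solution.

*Centering.* Translate $x^*$ to the origin and subtract from $\phi$ and $\psi$ their tangent planes there. Subtract $g(x^*)$ from $w,\tilde w$, and $\nabla\psi(x^*)$ from $u$. Since $x^*+g(x^*)+\nabla\psi(x^*)=0$, the scheme and (4), (5) keep their form. We may thus assume

$$x^*=g(0)=0,\qquad\phi(0)=\psi(0)=0,\qquad\phi,\psi\ge0,\qquad \frac{f-f^*}{\mu}=\tfrac12\|\cdot\|^2+\phi+\psi.$$

Put $R(p)=\phi(p)-\|g(p)\|^2/(2\kappa_1)$ and $q(p)=p-g(p)/\kappa_1$. Inequality (5) reads

$$R(y)-R(x)\le\langle g(y),q(y)-q(x)\rangle. \tag{A1}$$

Taking $y=0$ shows $R\ge0$. Define

$$\begin{aligned}W_{A,B}(v,w)&=(c+B)\|v\|^2+(B-A)\langle v,w\rangle+\frac A{\kappa_1}\|w\|^2\\&=D(A,B)\|v\|^2+\frac A{\kappa_1}\Big\|w-\frac{\kappa_1(A-B)}{2A}v\Big\|^2,\end{aligned} \tag{A2}$$

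and, for $k\ge1$,

$$\begin{aligned}\tilde E^{(k)}&=A_kR(p^{(k)})+B_{k-1}\psi(x^{(k-1)})+W_{A_k,B_{k-1}}(\tilde v^{(k)},\tilde w^{(k)}),\\ E^{(k)}&=A_kR(p^{(k)})+B_k\psi(x^{(k)})+W_{A_k,B_k}(v^{(k)},w^{(k)}).\end{aligned}$$

We show that $\tilde E^{(1)}\ge E^{(1)}\ge\tilde E^{(2)}\ge E^{(2)}\ge\cdots$.

*Explicit stage.* By (7),

$$q(p^+)-(1-\theta)q(p)=\theta v-(\theta w+\delta)/\kappa_1. \tag{A3}$$

Let $k\ge2$ and $\sigma=w-\chi v$. Apply (A1) with $y=p^+$, using weight $A$ for $x=p$ and weight $A^+-A$ for $x=0$:

$$\begin{aligned}A^+R(p^+)-AR(p)&\le A^+\langle w+\delta,\ \theta v-(\theta w+\delta)/\kappa_1\rangle\\&=(W_{A,B}-W_{A^+,B})(v,w)+2D_k\xi\langle\delta,v\rangle-\frac{A^+}{\kappa_1}\big((1+\theta)\langle\delta,\sigma\rangle+\|\delta\|^2\big).\end{aligned}$$

We have $\tilde v=v-\xi\delta$ and $\tilde w-\chi\tilde v=\sigma+\frac{1+\theta}2\delta$. By (A2), the terms linear in $\delta$ therefore cancel against those of $W_{A^+,B}(\tilde v,\tilde w)$. This leaves

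$$\tilde E^{(k)}-E^{(k-1)}\le\Big(D_k\xi^2-\frac{A(4A^+-A)}{4\kappa_1A^+}\Big)\|\delta\|^2.$$

The coefficient is nonpositive exactly when

$$\frac{\kappa_1\big((2A^+-A)B-AA^+\big)^2}{4AA^+(4A^+-A)}\le D_k.$$

By expansion, the left side equals $F_{\rm ex}(A,B,A^+)-Q(A^+,B)$. So this is the first condition in (6).

*Implicit stage.* Apply (4) with $y=x^+$, using weight $B$ for the comparison point $x$ and weight $B^+-B$ for the point $0$:

$$B^+\psi(x^+)-B\psi(x)\le(B^+-B)\langle u,v^+\rangle+\frac{\kappa_2(B^+-B)^2}{2B^+}\|v^+-\tilde v\|^2.$$

Since $w^+-\chi v^+=\tilde w-\chi\tilde v$, (A2) gives

$$W_{A^+,B^+}(v^+,w^+)-W_{A^+,B}(\tilde v,\tilde w)=(B^+-B)\langle w^++v^+,v^+\rangle+D_k(\|v^+\|^2-\|\tilde v\|^2).$$

Adding these and using the last line of (8) and then (6), we obtain

$$E^{(k)}-\tilde E^{(k)}\le-\Big(D_k-\frac{\kappa_2(B^+-B)^2}{2B^+}\Big)\|v^+-\tilde v\|^2\le0.$$

*Conclusion.* If $c=1$ and $B_0=0$, then (A1) gives

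$$\tilde E^{(1)}=\|x_0\|^2+A_1\big(R(x_0)-\langle g(x_0),q(x_0)\rangle\big)\le\|x_0\|^2.$$

Since $E^{(N)}\ge D(A_N,B_N)\|v^{(N)}\|^2$, Theorem 1 follows. ∎

### A.2 Proof of Proposition 2

Write $\rho=\sqrt r$ and $\theta=1-r$. Since $\nu+r/\nu\ge2\rho$, the first inequality of (10) implies

$$\kappa_1(1-\rho)^2\le\rho(2-\rho), \tag{A4}$$

that is, $r\ge r_1$. At $r=r_1$ it holds exactly for $\nu=\rho_1$. The second inequality implies $r\ge r_2$, and at $r=r_2$ it holds exactly for $\nu=1$. Substituting these pairs into the other inequality gives Items 2 and 3.

At $(r,\nu)=(r_{\rm SR2},1)$, both inequalities are strict. Hence $r_\star$ exists by compactness, and $r_\star<r_{\rm SR2}$. At $r=r_{\rm wDG}$ we have $(\kappa_1+\kappa_2)\theta^2=r(1+\theta)<2r$, so $r_{\rm SR2}<r_{\rm wDG}$. This proves Item 1.

For Item 4, put $\nu=1-t\theta$ with $0\le t\le1/(1+\rho)$. Then (10) becomes

$$\theta^{-2}\ge\max\Big\{\frac{\kappa_1(1-t(1-t)/\nu)}{r(4-r)},\ \frac{\kappa_1t^2}{4\nu}+\frac{\kappa_2}{2r}\Big\}.$$

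Uniformly in $t,\kappa_1,\kappa_2$, the right side is $1+O(\theta)$ times

$$\max\{\kappa_1(1-t+t^2)/3,\ (\kappa_1t^2+2\kappa_2)/4\}.$$

Over $t\in[0,1]$, this is minimized at the point of $[0,1/2]$ nearest to $2-\sqrt{6\kappa_2/\kappa_1}$, and the minimum is $\Lambda$. Item 1 gives $1-r_\star\to0$, so Item 4 follows. ∎

### A.3 Proof of Theorem 2

Write $r=r_\star$ and $\nu=\nu_\star$. The inequalities (10) are equivalent to

$$F_{\rm ex}(r,\nu,1)\le\nu,\qquad F_{\rm im}(1,\nu,\nu/r)\le\nu, \tag{A5}$$

which give (6) by homogeneity. As $\nu\le1$, we have $(\nu-r)^2/\nu\le\nu+r/\nu-3r+r^2$. Thus (10) gives $D(r,\nu)\ge r\nu/4$, that is, $D(A_k,B_k)\ge\nu A_k/4$. The weights are therefore admissible.

Here $\theta_k=\eta_k=\theta$ and $\chi_k=\chi=\kappa_1(1-\nu)/2$. Also $\theta\le2(1-\rho)$, so (A4) gives $\sqrt{\kappa_1}\,\theta\le2$.

Put $\Delta=(f(x_0)-f^*)/\mu$. From $W_{1,\nu}(v,-w)\ge0$ we get $W_{1,\nu}(v,w)\le2\|v\|^2+2\|w\|^2/\kappa_1$. Together with $\|g(x_0)\|^2\le2\kappa_1\phi(x_0)$, this yields $\tilde E^{(1)}\le4\Delta$.

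Let $Z_k=\sqrt\Delta\,\rho^{k-2}$ and $\sigma^{(k)}=w^{(k)}-\chi v^{(k)}$. Using $E^{(k)}\le\tilde E^{(k)}\le4\Delta$, (A2) and $\nu\ge r$, we find

$$\|v^{(k)}\|\le4Z_k,\qquad\|\sigma^{(k)}\|\le2\sqrt{\kappa_1}Z_k,\qquad R(p^{(k)})+\psi(x^{(k)})\le4Z_k^2.$$

The first two bounds also hold for $k=0$, because $\|x_0\|^2\le2\Delta$ and $\sigma^{(0)}=\sigma^{(1)}$. Since $x^+=rx+\theta v^+$ and $8\rho+4\theta\le8$, induction gives $\|x^{(k)}\|\le8Z_k$.

It remains to compare $x^{(k)}$ with $q(p^{(k)})$. At each index define

$$e=x-q(p)-\theta v-\frac{2\sigma}{(1+\theta)\kappa_1},\qquad n=\Big(\theta-\frac{1-\nu}2\Big)v+\frac{r\sigma}{(1+\theta)\kappa_1}.$$

From (A3) and $\sigma^+-\sigma=\frac{1+\theta}2\delta$, we get $e^+=re-\theta n$. Moreover, $e^{(0)}=-n^{(0)}$ and $\sqrt{\kappa_1}\|n^{(k)}\|\le10Z_k$. Induction gives $\sqrt{\kappa_1}\|e^{(k)}\|\le20Z_{k-1}$, and hence

$$\sqrt{\kappa_1}\,\|x^{(k)}-q(p^{(k)})\|\le32Z_{k-1}.$$

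Smoothness gives $\phi(x)\le R(p)+\frac{\kappa_1}2\|x-q(p)\|^2$. Therefore

$$\frac{f(x^{(k)})-f^*}{\mu}\le(32+4+512)Z_{k-1}^2\le550\,\Delta\,r^{k-3}.\qquad∎$$

## Appendix B Proof of the lower bounds

### B.1 A family of hard problems

By translation, take $x_0=0$. Let $H$ be a Euclidean space of dimension at most $2N+2$ containing orthonormal vectors $e_1,e_1',\dots,e_N,e_N'$. Let $H_j$ and $H_j'$ be the spans of this list up to $e_j$ and $e_j'$, respectively. Denote the projections onto them by $P_j$ and $P_j'$, and put $H_0'=\{0\}$.

The data of the construction are $X,G\in H$, real numbers $a_j,a_j'$, and numbers $\lambda_j,\lambda_j'\ge0$ with $\lambda_{N+1}=\lambda'_{N+1}=0$. Put $U=-X-G$, $b_j=\langle G,e_j\rangle$, and

$$g_j=P_jG-a_je_j,\quad u_j=P_j'U-a_j'e_j'\quad(j\le N),\qquad g_{N+1}=G,\quad u_{N+1}=U,$$

$$\zeta_j=\langle g_j,X-G/\kappa_1\rangle+\lambda_j,\qquad\zeta_j'=\langle u_j,X\rangle+\lambda_j'.$$

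Let $\Sigma_i$ be the probability simplex on $\{1,\dots,i\}$, and write $g_\pi=\sum_l\pi_lg_l$ and $\zeta_\pi=\sum_l\pi_l\zeta_l$. Once $H$ is embedded in $\mathbb R^d$, define

$$\phi(p)=\max_{\pi\in\Sigma_{N+1}}\Big\{\langle g_\pi,p\rangle-\zeta_\pi-\frac{\|g_\pi\|^2}{2\kappa_1}\Big\},\qquad\psi^0(y)=\max_{l\le N+1}\{\langle u_l,y\rangle-\zeta_l'\}.$$

The function $\phi$ is the conjugate of a $1/\kappa_1$-strongly convex function. It is therefore convex and $\kappa_1$-smooth, with gradient $g_\pi$ at any maximizer $\pi$. At the point $X$, both maxima are attained at the index $N+1$. Since $X+G+U=0$, the point $X$ minimizes

$$f^0=\tfrac12\|\cdot\|^2+\phi+\psi^0.$$

**Lemma 1** *Suppose that, for $1\le j\le N$,*

$$\zeta_{j+1}-\zeta_j\ge\frac{a_j(a_j-b_j)}{\kappa_1}\ge0,\qquad\zeta_{j+1}'-\zeta_j'\ge\frac{a_j'^2}{2\kappa_2}. \tag{B1}$$

*Let $\varepsilon>0$ and $d\ge5N+3$. For every alternating $N$-step method, there are an isometric embedding of $H$ and a problem as in Theorem 3 such that*

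$$|f/\mu-f^0|\le(N+2)\varepsilon\ \text{ on }\mathbb R^d,\qquad\|\hat x-X\|\ge\|X-P_N'X\|.$$

*Proof.* Let $P$ be the projection onto $H$.

*Step 1: gradient calls.* Suppose $Pp\in H_{j-1}'$. Let $\pi$ maximize the expression defining $\phi(p)$ over $\Sigma_j$ only. For $l>j$, we have $P_j(g_l-g_j)=a_je_j$. The partial derivative in $\pi_l$ minus that in $\pi_j$ is thus

$$\langle g_l-g_j,p-g_\pi/\kappa_1\rangle-(\zeta_l-\zeta_j)=\pi_j\frac{a_j(a_j-b_j)}{\kappa_1}-(\zeta_l-\zeta_j)\le0.$$

By concavity, $\pi$ is also optimal over $\Sigma_{N+1}$. So $\phi(p)$ and $\nabla\phi(p)$ involve only $g_1,\dots,g_j\in H_j$.

*Step 2: smoothing.* For $1\le i\le N+1$, put

$$\psi_i(y)=\max_{\pi\in\Sigma_i}\Big\{\sum_l\pi_l(\langle u_l,y\rangle-\zeta_l'-\varepsilon l)-\frac\varepsilon2\|\pi\|^2\Big\},\qquad\psi=\psi_{N+1}.$$

These functions are convex, continuously differentiable and nondecreasing in $i$, and $|\psi-\psi^0|\le(N+2)\varepsilon$. For $i\le N$, the value $\psi_i(y)$ depends only on $P_i'y$. We claim that

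$$Py\in H_i'\quad\Longrightarrow\quad\psi(y)-\psi_i(y)\le\frac{\kappa_2}2\langle y,e_i'\rangle^2. \tag{B2}$$

Indeed, for $l>i$,

$$\langle u_l-u_i,y\rangle-(\zeta_l'-\zeta_i')\le a_i'\langle y,e_i'\rangle-\frac{a_i'^2}{2\kappa_2}\le\frac{\kappa_2}2\langle y,e_i'\rangle^2.$$

Take a maximizer for $\psi(y)$, and move its total mass $m$ on the indices $l>i$ to the index $i$. The term $-\frac\varepsilon2\|\pi\|^2$ loses at most $\varepsilon m$, while the terms $-\varepsilon l$ gain at least $\varepsilon m$. This proves (B2).

*Step 3: the wDG.* Define $\psi_t$ for $t\in[1,N+1]$ by linear interpolation in the index, and set

$$t(y,z)=\min\Big\{t:\psi(y)-\psi_t(y)\le\frac{\kappa_2}2\|y-z\|^2\Big\},\qquad u(y,z)=\nabla\psi_t(y)\big|_{t=t(y,z)}.$$

Since $\psi(x)\ge\psi_t(x)\ge\psi_t(y)+\langle u,x-y\rangle$, inequality (4) holds.

The functions $\psi_t$ are ordered and differentiable. Two of them that agree at $y$ therefore have the same gradient there. This gives $u(y,y)=\nabla\psi(y)$. It also gives the continuity of $u$: along a convergent sequence of arguments, pass to a subsequence on which $t$ converges, and use the continuity of

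$$\psi_{t(y,z)}(y)=\max\Big\{\psi_1(y),\ \psi(y)-\frac{\kappa_2}2\|y-z\|^2\Big\}.$$

Reversing the normalization of Sect. 2 now gives $f_1$, $f_2$ and $\bar\nabla f_2$ with the prescribed parameters. Equation (11) becomes $y=y_0-h\mu\,u(y,z)$, where $y_0=\bar y-2\beta hz$. It is solvable by Brouwer's theorem, since $u$ is continuous and bounded.

*Step 4: implicit calls.* Suppose $Pz,Py_0\in H_j$. We show that every solution has $t(y,z)\le j$.

Otherwise, write $t(y,z)=i+\vartheta$ with an integer $i\in[j,N]$ and $0<\vartheta\le1$. The equation gives

$$y^\perp:=(P-P_i')y=-h\mu\vartheta\,(P-P_i')\nabla\psi_{i+1}(y),$$

so $\langle\nabla\psi_{i+1}(y),y^\perp\rangle\le0$. By convexity and (B2),

$$\psi_{i+1}(y)\le\psi_{i+1}(y-y^\perp)\le\psi_i(y)+\frac{\kappa_2}2\langle y,e_i'\rangle^2.$$

If $i=N$, then $\psi=\psi_{i+1}$. If $i<N$, then $Py\in H_{i+1}'$, and (B2) gives $\psi(y)\le\psi_{i+1}(y)+\frac{\kappa_2}2\langle y,e_{i+1}'\rangle^2$. The vector $z$ is orthogonal to $e_j',\dots,e_N'$. In both cases we therefore obtain $\psi(y)-\psi_i(y)\le\frac{\kappa_2}2\|y-z\|^2$, contradicting $t(y,z)>i$.

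Thus all solutions lie in $y_0+H_j'$. On this set, $\langle u_l,y\rangle=\langle P_j'u_l,y\rangle$ for all $l$, and $t(y,z)\le j$ by (B2). The solution set and the returned values therefore depend only on the embedding of $H_j'$.

*Step 5: the embedding.* Run the method. Just before answering its $j$th gradient call, choose $e_j$ orthogonal to all earlier basis vectors and to all vectors $p,z,\bar y$ submitted so far. Choose $e_j'$ in the same way at the $j$th implicit call. At the end, choose the remaining basis vectors of $H$ orthogonal to all of these and to $\hat x$.

This is possible because $d\ge(2N+2)+(3N+1)$. By Steps 1 and 4, the answers agree with the final problem. Finally, $P\hat x\in H_N'$, which gives the distance bound. ∎

We obtain data satisfying (B1) from two identities, both proved by completing squares:

$$\begin{aligned}s^2F_{\rm ex}(A,B,A^+)&=\max_{a,b}\Big\{(A^+-A)as+(A-B)bs-\frac{A^+a^2-Aab+Ab^2}{\kappa_1}\Big\},\\ s'^2F_{\rm im}(A^+,B,B^+)&=\max_{a',b'}\Big\{(A^+-B)b's'-\frac{A^+b'^2}{\kappa_1}+(B^+-B)a's'-\frac{B^+a'^2}{2\kappa_2}\Big\}.\end{aligned} \tag{B3}$$

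The maximizers are given by

$$\begin{aligned}a&=\kappa_1s\frac{2A^+-A-B}{4A^+-A},& a-b&=\kappa_1s\frac{(2A^+-A)B-AA^+}{A(4A^+-A)},\\ a'&=\kappa_2s'\frac{B^+-B}{B^+},& b'&=\kappa_1s'\frac{A^+-B}{2A^+}.\end{aligned} \tag{B4}$$

With the maximizers frozen, the expressions in braces are linear in the weights and tangent to the left sides.

### B.2 Proof of Theorem 3(a)

Let $c=1$ and $B_0=0$. For small $\omega_0>0$, the weights $A_j=B_j=j\omega_0$ satisfy (6) strictly. For $0<\omega<\omega_0$, maximize $D(A_N,B_N)$ subject to (6) and

$$\omega\le A_1\le\dots\le A_N,\qquad\omega\le B_1\le\dots\le B_N. \tag{B5}$$

The feasible set is compact and has a Slater point. Convex combinations with that point show that the maximum $\tau^\omega$ is at most $\tau_N$.

*The data.* At a maximizer, take Lagrange multipliers $s_j^2$ and $s_j'^2$ for the two lines of (6), with $s_j,s_j'\ge0$. Let $\lambda_j$ and $\lambda_j'$ be the multipliers of the lower bounds on $A_j$ and $B_j$ in (B5). Define $a_j,b_j,a_j',b_j'$ by (B4) at $(A_{j-1},B_{j-1},A_j,B_j)$, with the conventions

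$$s_1=a_1=b_1=0,\qquad s_{N+1}=1,\qquad a_{N+1}=0,\qquad b_{N+1}=\frac{\kappa_1(A_N-B_N)}{2A_N}.$$

All primed numbers with index $N+1$ are zero. With one more unit vector $e_{N+1}$, put

$$X=\sum_j(s_je_j+s_j'e_j'),\qquad G=\sum_j(b_je_j+b_j'e_j').$$

Introduce

$$S_j=a_j\Big(s_j-\frac{a_j}{\kappa_1}\Big),\qquad S_j'=b_j'\Big(s_j'-\frac{b_j'}{\kappa_1}\Big),\qquad M_j=(a_j-b_j)\Big(s_j-\frac{b_j}{\kappa_1}\Big).$$

By (B3), stationarity of the Lagrangian in $A_j$ and $B_j$ reads

$$S_j+S_j'-M_{j+1}=\lambda_j-\lambda_{j+1}, \tag{B6}$$

$$a_j's_j'-(s_{j+1}+b_{j+1})s_{j+1}-(s'_{j+1}+b'_{j+1}+a'_{j+1})s'_{j+1}=\frac{a_j'^2}{2\kappa_2}+\lambda_j'-\lambda_{j+1}'.$$

The left side of the second equation is $\langle u_{j+1}-u_j,X\rangle$. Also,

$$\langle g_{j+1}-g_j,X-G/\kappa_1\rangle=S_j+S_j'-M_{j+1}+a_j(a_j-b_j)/\kappa_1.$$

Hence both lower bounds on the increments in (B1) hold with equality. It remains to prove $a_j(a_j-b_j)\ge0$.

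*The signs.* By (B4), $s_j-a_j/\kappa_1$ and $s_j-b_j/\kappa_1$ are positive multiples of $s_j$. Likewise, $s_j'-b_j'/\kappa_1$ is a positive multiple of $s_j'$. This gives three facts.

- (i) If $B_{j-1}\le A_j$, then $S_j,S_j'\ge0$. If $B_{j-1}\ge A_j$, then $S_j'\le0$.
- (ii) If $A_j\le B_j$, then $M_{j+1}\ge0$.
- (iii) If $j\ge2$ and $A_{j-1}=A_j$, then $S_j$ and $-M_j$ are nonnegative multiples of $A_j-B_{j-1}$.

We first show that $\lambda_j=0$ for $j\ge2$. Suppose $\lambda_j>0$, so that $A_{j-1}=A_j$.

If $B_{j-1}\ge A_j$, then (B6) and (i)–(iii) give $\lambda_{j+1}\ge\lambda_j$. The same situation recurs at $j+1$, until we reach $\lambda_{N+1}>0$, which is false.

If $B_{j-1}<A_j$, then (B6) at $j-1$, with (i) and (iii), gives $\lambda_{j-1}\ge\lambda_j$. Descending, we reach $\lambda_1>0$ and $B_1<A_1$. But $\lambda_1>0$ implies $A_1=\omega\le B_1$, again a contradiction.

Next, suppose $M_{j+1}<0$. Then $B_j<A_j$ by (ii), so $\lambda_j=0$ even when $j=1$. Now (B6) and (i) give $M_{j+1}=S_j+S_j'\ge0$. Hence $M_{j+1}\ge0$ for all $j$.

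Finally, if $S_j<0$, then $j\ge2$ and (i) gives $S_j'\le0$. This would make $M_{j+1}=S_j+S_j'$ negative. Thus $S_j,M_j\ge0$. It follows that $a_j\ge0$ and $a_j-b_j\ge0$, and (B1) is proved.

*The value.* At the maximizer, the Lagrangian has value $\tau^\omega$ and zero gradient. Apart from a constant term, it is positively homogeneous in the weights. Euler's identity shows that its value equals that constant:

$$\tau^\omega=\|X\|^2-\omega(\lambda_1+\lambda_1').$$

Evaluating the concave Lagrangian at the Slater point gives $(\omega_0-\omega)(\lambda_1+\lambda_1')\le\tau_N$. So $\|X\|^2<\tau$ for small $\omega$.

Lemma 1 now gives $\|\hat x-X\|\ge s_{N+1}=1$. The strong convexity of $f^0$ gives $\|x^*-X\|^2\le4(N+2)\varepsilon$. Choosing $\varepsilon$ small proves (a). ∎

### B.3 Proof of Theorem 3(b)

Let $r=r_\star$, $\rho=\sqrt r$ and $\theta=1-r$. Consider the convex functions

$$\Phi(\nu)=F_{\rm ex}(r,\nu,1)-\nu,\qquad\Psi(\nu)=F_{\rm im}(1,\nu,\nu/r)-\nu\qquad(\nu>0).$$

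Moving $\nu$ to the nearest point of $[\rho,1]$ does not increase either left side in (10). If $\Phi$ and $\Psi$ were both negative somewhere, we could therefore decrease $r$. So $\nu_\star$ minimizes $\max\{\Phi,\Psi\}$, with value zero.

Consequently, there are $s,s'\ge0$ with $s^2+s'^2=1$ such that $s^2\Phi+s'^2\Psi$ and its derivative vanish at $\nu_\star$. Define $a,b,a',b'$ by (B4) at $(r,\nu_\star,1,\nu_\star/r)$. Since $r\le\nu_\star\le1$, we have $a\ge0$ and $a-b\ge0$.

The tangent of $s^2\Phi+s'^2\Psi$ supplied by (B3) is identically zero. Its two coefficients give

$$\begin{aligned}\theta as+rbs+b's'&=(a^2-rab+rb^2+b'^2)/\kappa_1,\\ \theta a's'-r(s^2+bs+s'^2+b's')&=a'^2/(2\kappa_2).\end{aligned} \tag{B7}$$

In $\ell^2$, put $a_j=\rho^{j-1}a$, $a_j'=\rho^{j-1}a'$, $\lambda_j=\lambda_j'=0$, and

$$X=\sum_{j\ge1}\rho^{j-1}(se_j+s'e_j'),\qquad G=\sum_{j\ge1}\rho^{j-1}(be_j+b'e_j').$$

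Let $H$ be spanned by $e_1,\dots,e_N'$, $X$ and $G$. Summing geometric series and using (B7), we find for $j\le N$ that

$$\zeta_{N+1}-\zeta_j=\frac{r^{j-1}a(a-b)}{\theta\kappa_1},\qquad\zeta_{N+1}'-\zeta_j'=\frac{r^{j-1}a'^2}{2\theta\kappa_2}.$$

Thus (B1) holds. Moreover, $\|X\|^2=1/\theta$ and $\|X-P_N'X\|^2=r^N/\theta$. Lemma 1 and strong convexity give

$$f^0(\hat x)-f^0(X)\ge\frac{r^N}{2\theta}. \tag{B8}$$

For the initial gap, use $\phi(0)\le-\zeta_1$, $\psi^0(0)=-\zeta_1'$, $\phi(X)=\|G\|^2/(2\kappa_1)$ and $\psi^0(X)=0$. These yield

$$f^0(0)-f^0(X)\le\tfrac12\|X\|^2+\frac{\|G\|^2}{2\kappa_1}+(\zeta_{N+1}-\zeta_1)+(\zeta'_{N+1}-\zeta_1').$$

By (B3), (B4) and (A5),

$$\frac{a^2-rab+rb^2}{\kappa_1}=s^2F_{\rm ex}(r,\nu_\star,1)\le s^2,\qquad\frac{b'^2}{\kappa_1}\le s'^2,\qquad\frac{a'^2}{2\kappa_2}\le s'^2.$$

Since $a^2-ab+b^2/2\le(a^2-rab+rb^2)/r$, we obtain

$$\theta\big(f^0(0)-f^0(X)\big)\le\frac12+\frac{s^2}{r}+\frac32s'^2<\frac3r.$$

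This gap is positive because $X\ne0$. Comparing with (B8) and choosing $\varepsilon$ small proves (b). ∎

## References

1. Ushiyama, K., Sato, S., Matsuo, T.: Properties and practicability of convergence-guaranteed optimization methods derived from weak discrete gradients. Numer. Algorithms (2024)
2. Ushiyama, K., Sato, S., Matsuo, T.: A unified discretization framework for differential equation approach with Lyapunov arguments for convex optimization. In: Advances in Neural Information Processing Systems, vol. 36 (2023)
3. Ushiyama, K.: A $\sqrt2$-accelerated FISTA for composite strongly convex problems. arXiv:2509.09295
4. Van Scoy, B., Freeman, R.A., Lynch, K.M.: The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett. **2**(1), 49–54 (2018)
5. Taylor, A., Drori, Y.: An optimal gradient method for smooth strongly convex minimization. Math. Program. **199** (2023)
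6. Drori, Y., Taylor, A.: On the oracle complexity of smooth strongly convex minimization. J. Complexity **68** (2022)
7. Upadhyaya, M., Berg Thomsen, D., Dieuleveut, A., Taylor, A.B.: An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929
8. Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23** (2013)
9. Barré, M., Taylor, A., Bach, F.: A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives. arXiv:2106.15536
10. Barré, M., Taylor, A.B., Bach, F.: Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041
11. Drori, Y.: The exact information-based complexity of smooth convex minimization. J. Complexity **39** (2017)
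12. Nemirovsky, A.S., Yudin, D.B.: Problem complexity and method efficiency in optimization. Wiley (1983)
13. Nesterov, Y.: Lectures on convex optimization. Springer, Cham (2018)
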